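# POINTWISE-OPTIMAL REGRET CERTIFICATES FOR CAPACITY-CONSTRAINED TREATMENT ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regret certificate uses a randomized trial to bound the welfare lost by treating a chosen set of k cohort members. The existing finite-sample certificate pays for the largest model error the analyst allows, whether or not that error is present. We show that, when a simple model fits, it is necessary and sufficient to pay for the error that the trial could not have detected. For every design, capacity, and symmetric convex effect class, we determine up to universal constants the smallest excess over true regret that a valid certificate can have at an interior effect vector. We then construct one certificate that is valid for all allocations and selects its feature map on the same trial. Whenever a $p$-dimensional model holds, it comes within a factor $O(\sqrt{1+p/\log(1/\delta)})$ of this limit at confidence $1-\delta$. The main tool is a reciprocal-moment inequality for polynomials of any degree. For ellipsoidal, kernel, and box residual classes, we also give a polynomial-time version with an explicit approximation factor.

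## 1 INTRODUCTION

A program with $k$ treatment slots and $m$ known candidates often uses one trial both to choose the recipients and to report how good the choice is. Anonymous (2026) gives a finite-sample guarantee for this practice. By Theorem 3 and Corollary 5 of that paper, with probability $1-\delta$, every exact-k allocation $z$ satisfies

$$R(z)\le C_{\rm pair}^{\rm all}(z)\le R(z)+2\min(k,m-k)\max_{i\ne j}(a_{ji}+b_{ji}).\tag{1}$$

Here $R$ is regret, $a_{ji}$ is a sampling radius for a one-person exchange, and $b_{ji}$ is the largest bias of that exchange over a residual class.

The feature map and the allowance $b_{ji}$ in (1) are fixed before the trial. A generous residual class can therefore make the certificate vacuous even when the model is exactly right. That paper leaves open whether these components can be learned from the data. We ask: *If a certificate must be valid over a large class of treatment effects, how small can it be at the effects that are actually present?*

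The answer is a function $\chi(s)$, which we call the detection radius. It is the largest regret that can be hidden in a mixture of effect vectors whose second-moment energy is at most $e^s$. Such mixtures are a classical source of lower bounds. Our main step is the converse: if every mixture has large energy, the mixture of least energy yields a finite-sample test.

The paper makes three **contributions**. **(i)** We construct a certificate that is valid after any selection and has excess at most $71\chi(\log(1/\delta)+K)$. The index $K$ adds the dimension, description length, and actual misfit of the best model in a countable list. **(ii)** We prove that $\chi(\log(1/\delta))$ is the optimal pointwise excess up to universal constants, with no rank, leverage, or uniform overlap condition. **(iii)** We give a semidefinite version covering all three residual classes of Anonymous (2026). In our examples the excess per treatment slot tends to zero, while the certificate in (1) is vacuous.

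## 2 RELATED WORK

**Certification and worst-case precision.** Andrews & Chen (2025) formalize loss certificates for data-dependent decisions. Casacuberta & Hardt (2026) certify near-optimal allocations from group-level estimates. Our setup and centered score come from Anonymous (2026). Gaussian widths sharpen union bounds in linear models (Katz-Samuels et al., 2020; Maiti et al., 2026), and convex programs give near-minimax estimates over structured classes (Juditsky & Nemirovski, 2018; 2020). Section 6 shows that the pointwise limit can be polynomially smaller than every worst-case guarantee.

**Adaptive confidence statements.** For one linear functional over a symmetric convex class, adaptation gains at most a constant (Low, 1997; Armstrong & Kolesár, 2018). Confidence sets for a whole vector can adapt, and their size is governed by a testing problem (Li, 1989; Robins & van der Vaart, 2006; Carpentier, 2013; Nickl & van de Geer, 2013). We follow this fit-then-test strategy. The testing problem has been solved for particular norms and classes (Baraud, 2002; Ingster & Suslina, 2003; Neykov, 2023). We know of no earlier constant-factor solution for an arbitrary symmetric convex class and an arbitrary family of contrasts.

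**Second moments and other tools.** Our lower bound is Ingster's mixture method, with the polynomial expansion familiar from low-degree analysis (Kunisky et al., 2019). Second-moment bounds are known to be attainable for hitting probabilities (Benjamini et al., 1995) and for estimating one linear functional (Polyanskiy & Wu, 2019). Proposition 2 is in the spirit of reverse hypercontractivity (Borell, 1982), and it combines observed and expected squares as in Delyon (2009). Weighted model lists follow Barron et al. (1999). Drawing a Gaussian prior from a semidefinite dual follows Juditsky & Nemirovski (2018).

## 3 PROBLEM SETUP

All statements condition on the pretrial information, including covariates and training data. Throughout, $0<\delta\le1/10$ and $t=\log(1/\delta)$.

**Trial and cohort.** The $n$ trial units are independent and have potential outcomes in $[0,1]$. The assignment $A_i\sim{\rm Bern}(e_i)$ is independent of these outcomes, $e_i\in(0,1)$ is known, and we observe $Y_i=Y_i(A_i)$. An effect vector $\tau=(\tau_{\rm tr},\tau_B)\in\mathbb R^n\times\mathbb R^m$ lists the trial effects $\tau_i=\mathbb E\{Y_i(1)-Y_i(0)\}$ and the cohort effects. Let $\mathcal P(\tau)$ contain all such trial laws with effects $\tau_{\rm tr}$. Put

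$$q_i=e_i(1-e_i),\qquad T_i=\Big(\frac{A_i}{e_i}-\frac{1-A_i}{1-e_i}\Big)\Big(Y_i-\frac12\Big),$$

so that $\mathbb ET_i=\tau_i$.

**Regret.** The comparison set $\mathcal A$ is any nonempty subset of $\mathcal A_k=\{z\in\{0,1\}^m:\mathbf 1^\top z=k\}$. This covers both candidate-set and full-allocation certification. Define

$$R_\tau(z)=\max_{a\in\mathcal A}(a-z)^\top\tau_B,\qquad \|x\|_{\mathcal A}=\max_{a,z\in\mathcal A}(a-z)^\top x_B,\qquad \|x\|_q^2=\sum_{i=1}^nq_ix_i^2 .$$

Then $|R_\tau(z)-R_v(z)|\le\|\tau-v\|_{\mathcal A}$.

**Assumption 1** (Effect class). *The true $\tau$ lies in a known compact convex set $\mathcal T=-\mathcal T\subset[-1,1]^n\times\mathbb R^m$.*

This includes the setting of (1), where $\tau=(\Phi\theta+u_{\rm tr},\Phi_B\theta+u_B)$ with $(u_{\rm tr},u_B)\in\mathcal U$. Replacing $\mathcal U$ by its symmetric convex hull leaves (1) unchanged. The support and finiteness conditions behind (1) bound every welfare difference once $\tau_{\rm tr}\in[-1,1]^n$. Projecting $\tau_B$ onto the span of the contrasts and taking the closure then gives a compact class. We exclude the trivial case in which $\|\cdot\|_{\mathcal A}$ vanishes on $\mathcal T$.

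**Validity and pointwise excess.** A certificate is a possibly randomized function $C(z)$ of the trial data. It is *valid* if

$$P\{R_\tau(z)\le C(z)\ \text{for all }z\in\mathcal A\}\ge1-\delta\qquad\text{for all }\tau\in\mathcal T,\ P\in\mathcal P(\tau).$$

Its *excess at* $\tau$ is the infimum of all $r\ge0$ such that $P\{C(z)\le R_\tau(z)+r\text{ for all }z\}\ge1-\delta$ for every $P\in\mathcal P(\tau)$. Let $\mathfrak E_\delta(\tau)$ be the infimum of this excess over valid certificates. This benchmark allows a different certificate to be designed for each $\tau$.

**Detection radius.** The energy of a probability measure $\pi$ on $\mathcal T$ is

$$I(\pi)=\iint\kappa(x,x')\,d\pi(x)\,d\pi(x'),\qquad \kappa(x,x')=\prod_{i=1}^n(1+q_ix_ix_i').$$

For $s\ge0$, set

$$\chi(s)=\sup\big\{r:\ \text{some }\pi\text{ on }\{x\in\mathcal T:\|x\|_{\mathcal A}\ge r\}\text{ has }I(\pi)\le e^s\big\}.\tag{2}$$

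This function is nondecreasing and is known before the trial.

**Proposition 1** (Growth of the detection radius). *Every $x\in\mathcal T$ satisfies $\|x\|_{\mathcal A}\le\chi(\|x\|_q^2)$. For $s>0$ and $\lambda\ge1$, we have $0<\chi(\lambda s)\le\sqrt{2\lambda}\,\chi(s)$.*

Appendix B.1 gives the proof.

**Working models.** Let $\mathcal M_1,\mathcal M_2,\dots$ be nonempty compact convex subsets of $\mathcal T$, of affine dimensions $p_j$. A feature map gives such a model by intersecting its linear span with $\mathcal T$. Choose weights $\ell_j\ge0$ with $\sum_je^{-\ell_j}\le1$, and define

$$d_j(\tau)=\min_{v\in\mathcal M_j}\|\tau-v\|_q,\qquad K(\tau)=\min_j\{p_j+\ell_j+d_j(\tau)^2\}.$$

No working model is assumed to be correct.

## 4 METHOD

We fit each working model and test whether its error could conceal a large regret. The certificate adds a radius that the test supports to the fitted regret.

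### 4.1 Certification for a general effect class

**An observable bound on a polynomial.** Let $F(x)=\sum_{J\subseteq[n]}c_J\prod_{i\in J}x_i$ be a multilinear polynomial in the trial coordinates. Write $q_J=\prod_{i\in J}q_i$ and $N(F)=\sum_Jc_J^2/q_J$. For a center $v\in\mathcal T$, define

$$S_F(v)=\mathbb E_\varepsilon\, F\Big(\Big(\frac{T_i-v_i}2+\sigma_i\varepsilon_i\Big)_{i\le n}\Big)^2,\qquad \sigma_i^2=\frac{(|T_i|+1)^2}4+\frac1{8q_i}.\tag{3}$$

The expectation is over independent uniform signs $\varepsilon_i$, with the data held fixed.

**Choice of polynomial.** For $s>0$, let $\mathcal K_s=\{x\in\mathcal T:\|x\|_{\mathcal A}\ge2\chi(s)\}$. Let $\pi_s$ minimize the energy among probability measures on $\mathcal K_s$, and put

$$F_s(x)=\frac1{I(\pi_s)}\int\kappa(x,x')\,d\pi_s(x').$$

If $\mathcal K_s$ is empty, put $F_s=0$. A center $v$ *passes at level* $s$ if $S_{F_s}(v)\le e^{-s/2}$.

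**The certificate.** Set $H_j=2p_j+\ell_j+\log(4/\delta)$. Before the trial, fix a maximal $2\sqrt{H_j}$-separated subset $\mathcal V_j$ of $\mathcal M_j$ in $\|\cdot\|_q$. Let $\widetilde v_j$ minimize $\sum_iq_i(T_i-v_i)^2$ over $\mathcal M_j$, and let $\widehat v_j$ be a nearest point of $\mathcal V_j$. Ties are broken by fixed measurable rules. Define

$$C(z)=\inf\big\{R_{\widehat v_j}(z)+4\chi(s):\ j\ge1,\ s\in\{2H_j,2H_j+2,\dots\},\ \widehat v_j\text{ passes at level }s\big\}.\tag{4}$$

Fitting, testing, and model selection all use the whole trial.

### 4.2 Polynomial-time certification

Suppose that $\mathcal A=\mathcal A_k$, $h=\min(k,m-k)\ge1$, $e_i\in[\eta,1-\eta]$, and

$$\mathcal T=\{\Psi u:\ u^\top Q_lu\le1,\ l=1,\dots,L\},\qquad Q_l\succeq0,\quad\sum_lQ_l\succ0.\tag{5}$$

We include the $n$ range constraints $(\Psi u)_i^2\le1$ in this list. Linear features with ellipsoidal, kernel, or box residuals give classes of this form. Take finitely many working models, each the intersection of $\mathcal T$ with a subspace.

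Let $\bar x$ be $x_B$ minus its coordinate average. Let ${\rm top}_h(y)$ be the sum of the $h$ largest values $|y_j|$. Before the trial, minimize $\|M\|_F+\sum_l\lambda_l$ over symmetric $n\times n$ matrices $M$ with zero diagonal, $\lambda\ge0$, and $g\in(0,\infty)^m$, subject to

$${\rm top}_h(1/g)\le1,\qquad \sum_{j=1}^mg_j\bar x_j^2\le x_{\rm tr}^\top Mx_{\rm tr}+\sum_l\lambda_lu^\top Q_lu\quad\text{for all }u\text{ and }x=\Psi u.\tag{6}$$

This is a semidefinite program of polynomial size. Fix a feasible point whose value $\rho^2$ is at most twice the infimum. Put $y_j=T-\widetilde v_{j,\rm tr}$ and $\Lambda_j=c_0\sqrt{H_j}/\eta$, where $c_0$ is the universal constant in Appendix B.5. Define

$$U_j^2=4\big(y_j^\top My_j+2\Lambda_j\|My_j\|_2+7\Lambda_j^2\rho^2\big)_++16\rho^2,\qquad C_{\rm sdp}(z)=\min_j\{R_{\widetilde v_j}(z)+U_j\}.\tag{7}$$

After the trial, each model requires one convex least-squares fit, one matrix-vector product, and one sort.

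## 5 THEORETICAL ANALYSIS

We first prove validity and bound the excess. We then compare this bound with all valid certificates.

### 5.1 Validity after model and allocation selection

**Proposition 2** (Two moment bounds). *Fix $\tau,v\in\mathcal T$, a law in $\mathcal P(\tau)$, and a multilinear $F$. With $x=(\tau-v)/2$,*

$$\mathbb E\,\frac1{S_F(v)}\le\frac1{F(x)^2}\quad\text{if }F(x)\ne0,\qquad\qquad \mathbb E\,S_F(v)\le e^{2\|x\|_q^2}N(F).$$

The first inequality has no dependence on the degree, the sample size, or the overlap. It also requires no variance bound for the polynomial. An unbiased estimate of a large value $F(x)$ can be near zero with high probability, and the smoothing in (3) rules this out. Appendix B.2 contains the proof.

**Theorem 3** (Adaptive certification using the same trial). *Under Assumption 1, for every $\tau\in\mathcal T$ and every law in $\mathcal P(\tau)$, with probability at least $1-\delta$,*

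$$R_\tau(z)\le C(z)\le R_\tau(z)+71\,\chi\big(t+K(\tau)\big)\qquad\text{for all }z\in\mathcal A.$$

*In particular, both inequalities hold for any allocation selected from the trial.*

Appendix B.3 proves the theorem. Consider the single model of (1), with $\Phi\theta\in[-1,1]^n$. Then $K(\tau)\le p+\|u_{\rm tr}\|_q^2$, so the bound responds to the residual that is present.

The guarantee (1) can also be retained. Run both procedures at level $\delta/2$ and report their minimum. This enlarges the radii in (1) by a factor of at most $5/4$.

### 5.2 Certificate precision

**Theorem 4** (The pointwise limit). *Under Assumption 1, every $\tau\in\frac12\mathcal T$ satisfies*

$$\frac1{23}\,\chi(t)\le\mathfrak E_\delta(\tau)\le8\,\chi(t).$$

Thus the second-moment lower bound loses at most a constant for every design, class, comparison set, and $\delta\le1/10$. Appendix B.4 gives the proof. Combining Theorems 3 and 4 with Proposition 1 yields the following comparison.

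**Corollary 5** (Comparison with every valid certificate). *At every $\tau\in\frac12\mathcal T$, the single certificate (4) has excess at most*

$$2400\sqrt{1+K(\tau)/t}\ \ \mathfrak E_\delta(\tau).$$

For a model of bounded dimension, the factor is a constant. This remains true under trial residuals of order $n^{-1/2}$ per unit. Section 6 shows that some power of $K/t$ is unavoidable.

**Theorem 6** (Polynomial-time certification). *In the setting of Section 4.2, for every $\tau\in\mathcal T$ and every law in $\mathcal P(\tau)$, with probability at least $1-\delta$,*

$$R_\tau(z)\le C_{\rm sdp}(z)\le R_\tau(z)+\frac{c\rho}{\eta}\sqrt{t+K(\tau)}\qquad\text{for all }z\in\mathcal A_k.$$

*Moreover, $\rho\le c\sqrt{(m/h)\log(2L)}\,\chi(1)$. The constant $c$ is universal.*

For fixed overlap, confidence level, treated fraction, and $K(\tau)$, this is within $O(\sqrt{\log(2L)})$ of the pointwise limit in Theorem 4. The proof is in Appendix B.5.

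## 6 EXAMPLES

Both examples use $e_i=1/2$, $m=2k$, and $\mathcal A=\mathcal A_k$. Their exponents are classical detection rates (Ingster & Suslina, 2003), and they serve to show the size of the gain. Appendix B.6 verifies the claims.

**Unrestricted heterogeneity.** Each cohort member shares its effect with two trial units, and the $m$ effects range freely over $[-1,1]$. With stratum indicators as features, the certificate in (1) has excess greater than $2k$ at $\tau=0$. For $k\ge8$, every valid certificate has excess at least $k/32$ somewhere in $\frac12\mathcal T$. No worst-case analysis can therefore give a vanishing excess per slot.

In contrast, $\chi(s)\le3m^{3/4}s^{1/4}$, and Theorem 3 gives an excess per slot of order $\{(t+K)/m\}^{1/4}$. If some $p$ features from a dictionary of size $D\ge2$ describe the effects, listing all such subsets gives $K=O(p\log D)$. The certificate stays valid if no subset does.

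Taking the whole class as the working model gives $K=m$. Hence the factor in Corollary 5 cannot be of smaller order than $(K/t)^{1/4}$.

**Smooth residuals.** The trial and cohort share a grid of $n=m$ points on a circle. The working model is a constant effect, and residuals lie in a unit Sobolev ellipsoid of smoothness $\alpha>1/4$. The certificate in (1) is at least $2k$ for a half circle, at every sample size. When the working model holds and $\delta$ is fixed, $C_{\rm sdp}$ has excess per slot $O(n^{-2\alpha/(4\alpha+1)})$.

## 7 CONCLUSION

The pointwise cost of protecting a regret certificate against model error is the detection radius (2). One certificate attains this cost, up to a constant, on any working model of bounded complexity. It learns the model and the size of its error from the trial that also selects the allocation.

**Limitations and future work.** The outer class $\mathcal T$ must still be declared, and Theorem 4 shows that its influence cannot be removed. We do not claim that (4) is computable in polynomial time, and Theorem 6 weakens at small capacities and under weak overlap. The best exponent of $K/t$ in Corollary 5 lies between $1/4$ and $1/2$ and remains open. The benchmark is worst-case over outcome distributions with the given effects, so it does not reward small outcome variances. The constants are not optimized, and we report no numerical experiments.

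## A IMPLEMENTATION AND CALIBRATION

### A.1 Score bounds

Since $|Y_i-\frac12|\le\frac12$, we have $|T_i|\le1/(2q_i)$ and $\mathbb ET_i^2\le1/(4q_i)$. Also $q_i\le1/4$, so

$$\mathbb E(|T_i|+1)^2\le\Big(\frac1{2\sqrt{q_i}}+1\Big)^2\le\frac1{q_i}.$$

Put $\xi_i=(T_i-\tau_i)/2$. Then $|\xi_i|\le(|T_i|+1)/2$ and $\mathbb E\xi_i^2\le1/(16q_i)$. It follows that

$$\sigma_i^2\ge\xi_i^2+2\mathbb E\xi_i^2,\qquad \mathbb E(\xi_i^2+\sigma_i^2)\le\frac1{16q_i}+\frac1{4q_i}+\frac1{8q_i}\le\frac1{2q_i}.\tag{8}$$

### A.2 Energy and the polynomials $F_s$

Let $\varphi(x)=(\sqrt{q_J}\prod_{i\in J}x_i)_{J\subseteq[n]}$. Then $\kappa(x,x')=\varphi(x)^\top\varphi(x')$, and

$$I(\pi)=\Big\|\int\varphi\,d\pi\Big\|_2^2=\sum_Jq_J\Big(\int\prod_{i\in J}x_i\,d\pi\Big)^2.\tag{9}$$

Thus $I\ge1$, and the energy does not increase if we lower the weights $q_i$ or symmetrize $\pi$. Since $\kappa>0$ on $\mathcal T\times\mathcal T$, conditioning $\pi$ on a set of mass $\beta$ multiplies its energy by at most $\beta^{-2}$.

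Suppose that $\mathcal K_s\ne\emptyset$. The convex hull of $\varphi(\mathcal K_s)$ is compact. Its point $\mu$ of least norm equals $\int\varphi\,d\pi_s$ and satisfies $\mu^\top\varphi(x)\ge\|\mu\|_2^2$ on $\mathcal K_s$. Since $2\chi(s)>\chi(s)$, definition (2) gives $\|\mu\|_2^2>e^s$. As $F_s=\mu^\top\varphi/\|\mu\|_2^2$, we obtain

$$F_s\ge1\ \text{ on }\mathcal K_s,\qquad N(F_s)\le e^{-s}.\tag{10}$$

Both statements also hold when $\mathcal K_s=\emptyset$.

### A.3 Localization of the fitted centers

Let $v_j^*\in\mathcal M_j$ be nearest to $\tau$ in $\|\cdot\|_q$. Put $\delta_j=\delta e^{-\ell_j}/4$, so that $5^{p_j}e^{-H_j}\le\delta_j$.

**Lemma 7.** *With probability at least $1-\delta_j$, we have $\|\widetilde v_j-v_j^*\|_q\le2\sqrt{H_j}$. On this event, $\widehat v_j$ belongs to the nonrandom set*

$$\mathcal V_j^*=\{v\in\mathcal V_j:\|v-v_j^*\|_q\le4\sqrt{H_j}\},$$

*which has at most $5^{p_j}$ elements.*

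*Proof.* Drop $j$, work in trial coordinates, and put $\zeta=T-\tau_{\rm tr}$. Projection onto a convex set gives

$$\|\widetilde v-v^*\|_q^2\le\langle\zeta,\widetilde v-v^*\rangle_q .$$

Let $\mathcal B$ consist of the vectors $y$ parallel to $\mathcal M$ with $\|y\|_q\le2\sqrt H$ and $\|y\|_\infty\le2$. If $\|\widetilde v-v^*\|_q>2\sqrt H$, shrinking $\widetilde v-v^*$ to length $2\sqrt H$ gives $y\in\mathcal B$ with $\langle\zeta,y\rangle_q>4H$.

The set $\mathcal B$ is the unit ball of a norm in dimension at most $p$. It has a $1/2$-net in that norm with at most $5^p$ points, and some net point must then satisfy $\langle\zeta,y\rangle_q>2H$.

For fixed $y\in\mathcal B$, we have $|q_i\zeta_iy_i|\le3/2$. On this range $e^u\le1+u+u^2$, so $\mathbb Ee^{\langle\zeta,y\rangle_q}\le e^{\|y\|_q^2/4}\le e^H$. Markov's inequality and a union bound give failure probability at most $5^pe^{-H}$.

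Rounding moves the fit by at most $2\sqrt H$. The open balls of radius $\sqrt H$ around the points of $\mathcal V^*$ are disjoint and lie in a ball of radius $5\sqrt H$. Comparing volumes bounds their number by $5^p$. ∎

## B THEORETICAL DETAILS AND PROOFS

### B.1 Proof of Proposition 1

A point mass at $x$ has energy at most $e^{\|x\|_q^2}$, which proves the first claim. Applying it to small multiples of a vector with $\|x\|_{\mathcal A}>0$ shows that $\chi(s)>0$ for $s>0$.

Given $\pi$, define on the uniform cube $\{-1,1\}^n$ the function

$$f(\varepsilon)=\int\prod_i(1+\sqrt{q_i}\,x_i\varepsilon_i)\,d\pi(x).$$

Then $f\ge0$, $\mathbb Ef=1$, and $\mathbb Ef^2=I(\pi)$. Let $\pi_\gamma$ be the image of $\pi$ under $x\mapsto\gamma x$, where $0<\gamma\le1$. Its function $f_\gamma$ is obtained by multiplying the degree-$d$ Fourier coefficients of $f$ by $\gamma^d$.

Bonami's (1970) inequality states that $\|f_\gamma\|_2\le\|f\|_{1+\gamma^2}$. Jensen's inequality under the density $f$ gives $\mathbb Ef^{1+\gamma^2}\le(\mathbb Ef^2)^{\gamma^2}$. Hence $I(\pi_\gamma)\le I(\pi)^{2\gamma^2}$.

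Take $\gamma^2=1/(2\lambda)$. Since $\gamma\mathcal T\subseteq\mathcal T$, a measure admissible in (2) for $(r,\lambda s)$ yields one admissible for $(\gamma r,s)$. ∎

### B.2 Proof of Proposition 2

**A scalar inequality.** Let $u$ be a centered square-integrable variable, and put $B=1+2\mathbb Eu^2$. We claim that

$$\mathbb E\,\frac1{B+2u+2u^2}\le1.\tag{11}$$

With $w=u/B$, the denominator is at least $B(1+2w+2w^2)>0$. Moreover,

$$(1+2w+2w^2)(1-2w+2w^2)=1+4w^4\ge1 .$$

The left side of (11) is therefore at most $\mathbb E(1-2w+2w^2)/B=(1+2\mathbb Eu^2/B^2)/B\le1$.

**The reciprocal moment.** Put $W_i=\xi_i+\sigma_i\varepsilon_i$ and

$$G_i=\mathbb E_\varepsilon F(x_1+W_1,\dots,x_i+W_i,x_{i+1},\dots,x_n)^2 .$$

Then $G_0=F(x)^2$ and $G_n=S_F(v)$. Condition on the first $i-1$ units, and suppose inductively that $G_{i-1}>0$.

By multilinearity, shifting the $i$th argument from $x_i$ to $x_i+w$ gives the value $a+wb$. Here $a$ and $b$ are functions of $\varepsilon_1,\dots,\varepsilon_{i-1}$ that do not depend on unit $i$. With norms in $L^2$ of these signs,

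$$G_{i-1}=\|a\|^2,\qquad G_i=\|a\|^2+2\xi_i\langle a,b\rangle+(\xi_i^2+\sigma_i^2)\|b\|^2 .$$

Let $\beta=\langle a,b\rangle/\|a\|^2$ and $u=\beta\xi_i$, which is conditionally centered. Cauchy–Schwarz gives $\|b\|^2\ge\beta^2\|a\|^2$. By (8),

$$G_i\ge G_{i-1}\,(1+2u+2u^2+2\beta^2\mathbb E\xi_i^2)>0 .$$

By (11), the conditional expectation of $1/G_i$ is at most $1/G_{i-1}$. Iterating proves the first inequality.

**The first moment.** The $W_i$ are independent and centered, with variances at most $1/(2q_i)$ by (8). For real $a,b$, Cauchy–Schwarz gives $(a+bx_i)^2\le(1+2q_ix_i^2)\{a^2+b^2/(2q_i)\}$. Therefore

$$\mathbb E\{a+b(x_i+W_i)\}^2\le(1+2q_ix_i^2)\Big(a^2+\frac{b^2}{q_i}\Big)=(1+2q_ix_i^2)\,\mathbb E\Big(a+\frac{b\varepsilon_i}{\sqrt{q_i}}\Big)^2 .$$

In $\mathbb ES_F(v)=\mathbb EF(x+W)^2$, replace $x_i+W_i$ by $\varepsilon_i/\sqrt{q_i}$ one coordinate at a time. The total factor is at most $e^{2\|x\|_q^2}$, and the final expectation equals $N(F)$. ∎

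### B.3 Proof of Theorem 3

Fix a center $v\in\mathcal T$. Then $(\tau-v)/2\in\mathcal T$ by Assumption 1. Proposition 2, (10), and Markov's inequality give

$$P\{v\text{ passes at level }s\}\le e^{-s/2}\qquad\text{if }\|\tau-v\|_{\mathcal A}\ge4\chi(s),\tag{12}$$

$$P\{v\text{ fails at level }s\}\le e^{(\|\tau-v\|_q^2-s)/2}.\tag{13}$$

**Validity.** Call a pass false if $\|\tau-v\|_{\mathcal A}\ge4\chi(s)$. By (12), the probability of a false pass for some $v\in\mathcal V_j^*$, at some level used for model $j$, is at most

$$5^{p_j}\sum_{b\ge0}e^{-H_j-b}\le2\delta_j.$$

Combine this with Lemma 7 for every $j$. Outside an event of probability $3\sum_j\delta_j\le3\delta/4$, every pair $(j,s)$ entering (4) satisfies $\|\tau-\widehat v_j\|_{\mathcal A}<4\chi(s)$. Hence $R_\tau\le C$.

**Excess.** Let $j$ attain $K(\tau)$, and write $d=d_j(\tau)$ and $H=H_j$. Let $s$ be the smallest level for this model with $s\ge2d^2+34H$. Since $2\le H\le2(p_j+\ell_j+t)$,

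$$s\le2d^2+35H\le70\{t+K(\tau)\}.$$

Every $v\in\mathcal V_j^*$ has $\|\tau-v\|_q^2\le2d^2+32H\le s-2H$. By (13), all these centers pass at level $s$, except with probability $5^{p_j}e^{-H}\le\delta/4$.

Proposition 1, applied to $(\tau-v)/2$, gives $\|\tau-v\|_{\mathcal A}\le2\chi(s)$ for each of them. On the intersection of the good events,

$$C(z)\le R_{\widehat v_j}(z)+4\chi(s)\le R_\tau(z)+6\chi(s)\le R_\tau(z)+6\sqrt{140}\,\chi\big(t+K(\tau)\big).$$

Finally, $6\sqrt{140}<71$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Use the given vector $\tau$ as a fixed center. Report $R_\tau+4\chi(2t)$ if it passes at level $2t$, and $+\infty$ otherwise. By (12), this certificate is valid whatever the true effect vector is. By (13), its excess at $\tau$ is at most $4\chi(2t)\le8\chi(t)$.

**Alternatives with larger regret.** Let $0<r<\chi(t/4)$. Choose a symmetric $\pi$ on $\{x\in\mathcal T:\|x\|_{\mathcal A}\ge r\}$ with $I(\pi)\le e^{t/4}$. Put $\psi(x)=\max_{a\in\mathcal A}a^\top x_B$ and

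$$D(x)=\max_z\{R_{\tau+x}(z)-R_\tau(z)\}=\psi(\tau+x)-\psi(\tau)+\psi(-x).$$

Convexity of $\psi$ gives $D(x)+D(-x)\ge\psi(x)+\psi(-x)=\|x\|_{\mathcal A}$. The set $\{x:D(x/4)\ge r/8\}$ therefore has mass at least $1/2$. Let $\pi'$ be $\pi$ conditioned on this set. Then $I(\pi')\le4e^{t/4}$. Since $\tau\in\frac12\mathcal T$, every $\tau+x/4$ with $x\in\mathcal T$ lies in $\mathcal T$.

**Trial laws.** Under $P_0$, let $Y_i(1)$ and $Y_i(0)$ be Bernoulli with means $(1+\tau_i)/2$ and $(1-\tau_i)/2$. Both lie in $[1/4,3/4]$. Let $\mu_i$ be the mean in an arm of smaller assignment probability. Obtain $P_x\in\mathcal P(\tau+x/4)$ by adding $x_i/4$ to $\mu_i$ if that arm is treatment, and subtracting it otherwise. For the observed data,

$$\mathbb E_0\Big[\frac{dP_x}{dP_0}\frac{dP_{x'}}{dP_0}\Big]=\prod_i(1+\gamma_ix_ix_i'),\qquad\gamma_i=\frac{\min(e_i,1-e_i)}{16\mu_i(1-\mu_i)}\le q_i.\tag{14}$$

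By (9), the likelihood ratio of $\bar P=\int P_x\,d\pi'(x)$ has second moment at most $4e^{t/4}$.

**Contradiction.** Suppose that a valid certificate $C'$ has excess below $r/8$ at $\tau$. Let $E$ be the event that $C'(z)\ge R_\tau(z)+r/8$ for some $z$. Then $P_0(E)\le\delta$, while validity gives $\bar P(E)\ge1-\delta$. Cauchy–Schwarz yields

$$0.81\le(1-\delta)^2\le4e^{t/4}\delta=4\delta^{3/4}<0.72,$$

which is impossible. Hence $\mathfrak E_\delta(\tau)\ge\chi(t/4)/8\ge\chi(t)/(8\sqrt8)\ge\chi(t)/23$. ∎

### B.5 Proof of Theorem 6

Here $c$ denotes a universal constant that may change between lines.

**Norm comparison.** The quantity $\|x\|_{\mathcal A}$ is the sum of the $h$ largest entries of $\bar x$ minus the sum of the $h$ smallest. We claim that

$$\tfrac12{\rm top}_h(\bar x)\le\|x\|_{\mathcal A}\le2\,{\rm top}_h(\bar x).\tag{15}$$

The upper bound is immediate. For the lower bound, let $J$ index at most $h$ positive entries. Give weight one to $J$ and weight $(h-|J|)/(m-|J|)\le1/2$ to every other entry. These weights sum to $h$, and $\bar x$ sums to zero. The $h$ largest entries therefore sum to at least $\frac12\sum_J\bar x_j$. The same argument applies to $-\bar x$, and adding the two bounds proves (15).

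By Cauchy–Schwarz and (6), ${\rm top}_h(\bar x)^2\le\sum_jg_j\bar x_j^2\le x_{\rm tr}^\top Mx_{\rm tr}+\rho^2$ on $\mathcal T$. Consequently,

$$\|w\|_{\mathcal A}^2\le4w_{\rm tr}^\top Mw_{\rm tr}+16\rho^2\qquad\text{for }w\in2\mathcal T.\tag{16}$$

**Validity and excess.** Fix a model and drop its index, except in $\delta_j$. Put $\zeta=T-\tau_{\rm tr}$, $w=\tau-\widetilde v$, and $w^*=\tau-v^*$. Euclidean norms and products with $M$ refer to trial coordinates.

We use the following consequence of the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For independent centered variables with $|\zeta_i|\le1/\eta$, a fixed matrix $M'$, and $H\ge1$,

$$P\{|\zeta^\top M'\zeta-\mathbb E\zeta^\top M'\zeta|>cH\|M'\|_F/\eta^2\}\le e^{-H}.$$

Apply it to $M$, which has zero diagonal, and to $M^2$. Also apply Hoeffding's inequality and Lemma 7, using $q_i\ge\eta/2$. For a sufficiently large universal $c_0$, each of the following bounds fails with probability at most $\delta_j$:

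$$|\zeta^\top M\zeta|\le\Lambda^2\rho^2,\qquad\|M\zeta\|_2\le\Lambda\rho^2,\qquad|\zeta^\top Mw^*|\le\Lambda\|Mw^*\|_2,\qquad\|w-w^*\|_2\le\Lambda.$$

They hold for all models with probability at least $1-\delta$. Since $y=w+\zeta$, they imply

$$\|Mw^*\|_2\le\|My\|_2+2\Lambda\rho^2,\qquad|\zeta^\top Mw|\le\Lambda\|My\|_2+3\Lambda^2\rho^2,$$

and hence

$$|y^\top My-w^\top Mw|\le2\Lambda\|My\|_2+7\Lambda^2\rho^2.\tag{17}$$

Equations (16) and (17) give $\|w\|_{\mathcal A}\le U$. Thus $R_\tau\le R_{\widetilde v}+U\le R_\tau+2U$.

Also $|w^\top Mw|\le\rho^2\|w\|_2^2$, $\|My\|_2\le\rho^2(\|w\|_2+\Lambda)$, and $\|w\|_2\le\sqrt{2/\eta}\,d+\Lambda$. Using (17) in (7) gives $U\le c\rho\eta^{-1}\sqrt{H+d^2}$. Minimizing over models proves the first claim.

**The dual program.** Let $\mathcal S=\{\Sigma\succeq0:{\rm tr}(Q_l\Sigma)\le1\text{ for all }l\}$, which is compact. For $x=\Psi u$ with $u\sim N(0,\Sigma)$, let $\Omega$ be the covariance of $x_{\rm tr}$. Let $\Omega_{\rm off}$ be its off-diagonal part, and let $\nu_j^2$ be the variance of $\bar x_j$.

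For fixed $(M,g)$, the constraint on $\lambda$ in (6) is strictly feasible. Semidefinite duality shows that the least value of $\sum_l\lambda_l$ is

$$\max_{\Sigma\in\mathcal S}\Big\{\sum_jg_j\nu_j^2-{\rm tr}(M\Omega)\Big\}.$$

After adding $\|M\|_F$, the objective is continuous, convex in $(M,g)$, and affine in $\Sigma$. Since $\mathcal S$ is compact and convex, Sion's (1958) theorem lets us exchange the infimum and the maximum.

The infimum over $M$ of $\|M\|_F-{\rm tr}(M\Omega)$ is zero if $\|\Omega_{\rm off}\|_F\le1$, and $-\infty$ otherwise. Take $g_j={\rm top}_h(\nu)/\nu_j$, passing to a limit if some $\nu_j=0$. We obtain $\Sigma\in\mathcal S$ with

$$\|\Omega_{\rm off}\|_F\le1,\qquad\Omega_{ii}\le1,\qquad\frac{\rho^2}2\le{\rm top}_h(\nu)\sum_j\nu_j\le\frac mh{\rm top}_h(\nu)^2.\tag{18}$$

**A prior of bounded energy.** Let $X=\Psi u$ with $u\sim N(0,\gamma^2\Sigma)$, where $\gamma^2=c_1/\log(2L)$ and $c_1$ is a small universal constant. Chernoff's bound gives $P(u^\top Q_lu>1)\le\sqrt2e^{-1/(4\gamma^2)}$, so $P(X\notin\mathcal T)\le0.03$.

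Let $Z$ be the sum of $|\bar X_j|$ over the $h$ indices with largest $\nu_j$. Then $\mathbb EZ=\gamma\sqrt{2/\pi}\,{\rm top}_h(\nu)$ and $\mathbb EZ^2\le\gamma^2{\rm top}_h(\nu)^2$. The Paley–Zygmund inequality gives $P(Z\ge\mathbb EZ/2)\ge1/(2\pi)$. By (15), the event

$$E=\{X\in\mathcal T,\ \|X\|_{\mathcal A}\ge\mathbb EZ/4\}$$

has probability at least $1/8$. The law of $X$ given $E$ thus has energy at most $64\,\mathbb E|\kappa(X,X')|$, where $X'$ is an independent copy of $X$.

Add independent $N(0,2\gamma^2)$ noise to each trial coordinate of $X$ and $X'$. By multilinearity and Jensen's inequality, this cannot decrease $\mathbb E|\kappa|$. The noisy vectors have covariance $\gamma^2(\Delta+\Omega_{\rm off})$, where $\Delta$ is diagonal with entries in $[2,3]$.

Let $f$ be their density with respect to the product measure $N(0,\gamma^2\Delta)$. The matrix $V=\Delta^{-1/2}\Omega_{\rm off}\Delta^{-1/2}$ has $\|V\|_F\le1/2$, so

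$$\|f\|_{L^2}^2=\det({\rm Id}-V^2)^{-1/2}\le(3/4)^{-1/2}.$$

The noisy expectation of $|\kappa|$ equals $\langle f,(\bigotimes_iB_i)f\rangle$. Here $B_i$ is the integral operator on $L^2(N(0,\gamma^2\Delta_{ii}))$ with kernel

$$|1+q_iyy'|=(1+q_iyy')+2(1+q_iyy')_- .$$

The first summand has nonzero eigenvalues $1$ and $q_i\gamma^2\Delta_{ii}\le1$. The second is at most $|yy'|\mathbf 1\{\max(|y|,|y'|)>1\}$. For small $c_1$, the Gaussian tail bound makes its Hilbert–Schmidt norm at most $1/L\le1/n$. Therefore

$$\mathbb E|\kappa(X,X')|\le(1+1/n)^n(3/4)^{-1/2}<4.$$

The conditioned law has energy below $256<e^6$, so $\chi(6)\ge\mathbb EZ/4$. Combining this with (18) and $\chi(6)\le\sqrt{12}\,\chi(1)$ proves the second claim. ∎

### B.6 Calculations for Section 6

**Unrestricted heterogeneity.** Let $x_{j1},x_{j2}$ be the trial coordinates of stratum $j$. For $0<\beta\le1$, take $F(x)=\prod_j(1+\beta x_{j1}x_{j2})$. Then $N(F)=(1+16\beta^2)^m$. On $\mathcal T$,

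$$F(x)\ge e^{\beta\|x_B\|_2^2/2}\ge e^{\beta\|x\|_{\mathcal A}^2/(2m)}.$$

Cauchy–Schwarz in (9) gives $(\int F\,d\pi)^2\le N(F)I(\pi)$. Every $r$ admissible in (2) therefore satisfies $\beta r^2/m\le16m\beta^2+s$. For $s\le16m$, the choice $\beta=\frac14\sqrt{s/m}$ gives $r^2\le8m^{3/2}s^{1/2}$. For larger $s$, use $r\le m$.

In the certificate of (1), each exchange has four weights $\pm1/2$ and radius $a=\sqrt{2\log\{m(m-1)/\delta\}}>2$. Match an allocation with its complement in both directions. The estimated differences cancel, so the two certificates sum to at least $2ka$. At $\tau=0$ both regrets vanish, and the excess exceeds $2k$.

For the worst-case bound, the Gilbert–Varshamov argument gives at least $e^{k/8}$ vectors $y\in\{\pm1/16\}^k$ at pairwise Hamming distance at least $k/4$. The effect vectors with $\tau_B=(y,-y)$ lie in $\frac12\mathcal T$ and are $k/16$-separated in $\|\cdot\|_{\mathcal A}$.

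Suppose that a valid $C'$ has excess below $k/32$ at all of them. The events $\{R_\tau\le C'<R_\tau+k/32\}$ are disjoint, because $(a-z)^\top\tau_B=R_\tau(z)-R_\tau(a)$. Each has probability at least $0.8$ under its own law. Apply (14) with base point $0$ and $x=4\tau$. Cauchy–Schwarz gives each event $P_0$-probability at least $0.64e^{-k/16}$. These probabilities sum to more than one for $k\ge8$, a contradiction.

**Smooth residuals.** Normalize the discrete Fourier coefficients by $\sum_\omega|\widehat x_\omega|^2=\|x\|_2^2/n$. The class consists of the pairs $(x,x)$ with $\|x\|_\infty\le1$ and $Q(x)=\sum_\omega|\omega|^{2\alpha}|\widehat x_\omega|^2\le1$.

With an intercept as the only feature, all exchange weights in (1) vanish. A translated cosine shows that $b_{ji}\ge2$ for antipodal points. Matching a half circle with its antipodes gives a certificate of at least $2k$.

Let $\Pi$ project onto the frequencies $|\omega|\le D$, where $2D+1\le n/2$. Its diagonal entries are at most $1/2$, so

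$$\|x\|_2^2\le2x^\top\Pi_{\rm off}\,x+2nD^{-2\alpha}Q(x).$$

Thus $g_j=k$ and $M=2k\Pi_{\rm off}$, with multiplier $2knD^{-2\alpha}$ on $Q$, are feasible in (6). Their value is at most $2k(\sqrt{2D+1}+nD^{-2\alpha})$. For large $n$, take $D\asymp n^{2/(4\alpha+1)}$. This gives $\rho/k=O(n^{-2\alpha/(4\alpha+1)})$, and Theorem 6 completes the calculation. ∎
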